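\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,parskip,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\Que}{\mathrm{Queries}_T}
\newcommand{\Adv}{\mathrm{Adv}_T}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Lik}{\mathrm{Lik}}
\newcommand{\gap}{\mathrm{gap}}
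\newcommand{\wid}{\mathrm{width}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hpi}{\widehat{\pi}}

\title{Imitation Learning via Preference-Based Active Queries:\\
A Tight Trade-off in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study imitation learning in which the learner sees no rewards and may ask an expert for one noisy comparison of two actions at each step. Sekhari, Sridharan, Sun and Wu showed that the regret and the number of queries can both be linear in the horizon $H$, with factors that depend on the eluder dimension $d$. In one-step problems with i.i.d.\ contexts, $d$ can often be replaced by the disagreement coefficient, which may be far smaller. We show that this replacement fails in imitation learning, even for a deterministic environment with one initial state and an optimal expert. For every class of binary preferences with gap $\Delta$ and $d\ge2$, regret $\lambda H/\Delta$ requires $\widetilde\Omega(H\min\{d,H/\lambda\}/\Delta^2)$ queries.

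We then give an algorithm for arbitrary stochastic environments that attains this trade-off for $1\le\lambda\le\sqrt H$, up to the disagreement coefficient and logarithmic factors. For threshold functions, whose disagreement coefficient is at most $2$ under every distribution, regret linear in $H$ therefore costs $\widetilde\Theta(H^2)$ queries, and the minimax value of regret plus queries is $\widetilde\Theta(H^{3/2})$. With noiseless demonstrations the latter is $\tO(H)$.
\end{abstract}

\section{Introduction}

An expert who cannot demonstrate a task may still be able to say which of two actions is better. Such answers are noisy and take time to collect, so a learner should act well while asking for few of them. \citet{sekhari2023contextual} formalized this goal for contextual bandits and for imitation learning. Their imitation algorithm, \textsc{AURORAE}, runs one bandit learner at each of the $H$ steps of an episode. Apart from the number of actions, the regression complexity and logarithms, it has regret $Hd/\Delta$ and makes $Hd^2/\Delta^2$ queries. Here $d$ is the eluder dimension of the preference class and $\Delta$ is the gap.

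The eluder dimension measures difficulty when contexts arrive in the worst order, and it is large even for simple classes. Thresholds on $d$ points have eluder dimension $d$ but disagreement coefficient at most $2$. \citet{sekhari2023contextual} close by suggesting that the disagreement coefficient can take the place of $d$ in their bandit result when contexts are stochastic. Their imitation result follows from the bandit result, and a fixed Markov decision process (MDP) contains no adversary. One might therefore hope that imitation learning inherits the improvement.

In this work we determine how much of it survives. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item We prove that a fixed deterministic MDP can make the learner's own progress present the contexts in the worst order. For every binary preference class with $d\ge2$, regret $\lambda H/\Delta$ requires $\widetilde\Omega(H\min\{d,H/\lambda\}/\Delta^2)$ queries (Theorem~\ref{thm:lower}). Thus no algorithm has regret and query bounds that are both linear in $H$ and polynomial in the disagreement coefficient and the logarithm of the class size.
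\item We prove a matching upper bound for $\lambda\le\sqrt H$ (Theorem~\ref{thm:upper}). It holds for stochastic MDPs, suboptimal experts, any number of actions and any finite preference class. When the disagreement coefficient is small, the eluder dimension can be replaced by $\min\{d,H/\lambda\}$ in the query bound, and it disappears from the regret bound.
\end{itemize}

\subsection{Related works}

\paragraph{Selective sampling.}
Querying only where the surviving hypotheses disagree goes back to \citet{cohn1994}. For i.i.d.\ data its cost is governed by the disagreement coefficient; see \citet{hanneke2015} for classification and \citet{foster2021} for real-valued classes. \citet{sekhari2023selective} replace the eluder dimension by this coefficient in one-step selective sampling with i.i.d.\ contexts. Their bound for imitating a noisy expert keeps the eluder dimension. With two actions a comparison is a noisy action label, so our lower bound applies to that form of feedback too.

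\paragraph{Preference feedback with active queries.}
Our model is that of \citet{sekhari2023contextual}, which is the closest work. Its lower bounds come from multi-armed bandits and do not involve the horizon. \citet{ji2024} remove the dependence on the number of actions for linear one-step problems.

\paragraph{Imitation learning.}
Training one step at a time is a classical way to control the shift in the state distribution \citep{ross2010}, and \citet{judah2012} reduce active imitation to i.i.d.\ active learning. \citet{foster2024}, \citet{li2025} and \citet{viano2026} study how many expert trajectories or labels are needed to output a good policy, and \citet{sriraman2026} do so for noisy experts. Those results judge the final policy. Here the mistakes made during training are charged as well, and this creates the trade-off. We know of no earlier lower bound of this kind.

\section{Preliminaries}

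We write $[n]=\{1,\dots,n\}$. The notation $\tO,\widetilde\Omega,\widetilde\Theta$ hides polylogarithmic factors.

\subsection{Imitation Learning with Preference-Based Feedback}

The environment is an unknown MDP with a countable state space $\cX$, a set $\cA$ of $A\ge2$ actions, steps $h=0,\dots,H-1$, and a fixed initial distribution. An expert has a Markov policy $\pi_e$, with preference functions
\[
f_h^\star(x,a,b)=Q_h^{\pi_e}(x,a)-Q_h^{\pi_e}(x,b).
\]
The learner plays $T$ episodes. At step $h$ of episode $t$ it sees $x_{t,h}$ and may query one pair $(a,b)$. The answer favors $a$ with probability $\phi(f_h^\star(x_{t,h},a,b))$, using fresh randomness. The learner then executes an action $a_{t,h}$. It never observes rewards. \citet{sekhari2023contextual} require the executed action to belong to the queried pair. Our algorithm obeys this rule, and our lower bound does not need it.

The link $\phi:[-1,1]\to[0,1]$ is known. It satisfies $\phi(v)+\phi(-v)=1$ and $\phi(v)-\phi(v')\ge\alpha(v-v')$ for $v\ge v'$, where $\alpha>0$. The logistic link $\phi(v)=1/(1+e^{-v})$ is an example.

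\begin{assumption}\label{asm:class}
The learner knows classes $\cF_h\ni f_h^\star$ of functions $\cX\times\cA^2\to[-1,1]$, each of size at most $N$, where $N\ge3$. Every $f\in\cF_h$ is antisymmetric in the two actions. At every $x$ it has a best action $\pi_f(x)$, meaning that $f(x,\pi_f(x),b)\ge0$ for all $b$.
\end{assumption}

\begin{assumption}[Uniform gap]\label{asm:gap}
Let $\pi_h^\star=\pi_{f_h^\star}$. For a known $\Delta\in(0,1]$, we have $f_h^\star(x,\pi_h^\star(x),b)\ge\Delta$ for all $h$, $x$ and $b\ne\pi_h^\star(x)$.
\end{assumption}

An \emph{instance} is an MDP and an expert satisfying both assumptions. Let $\Que$ be the number of queries. With $\pi_t$ denoting the learner's strategy in episode $t$, let
\[
\Reg=\sum_{t=1}^T\big(V_0^{\pi_e}(x_{t,0})-V_0^{\pi_t}(x_{t,0})\big),\qquad
\Adv=\sum_{t,h}\Big(\max_aQ_h^{\pi_e}(x_{t,h},a)-V_h^{\pi_e}(x_{t,h})\Big)\ge0.
\]
The performance difference lemma \citep{kakade2002} gives
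\begin{equation}\label{eq:pdl}
\E[\Reg]+\E[\Adv]=\E\sum_{t,h}f_h^\star\big(x_{t,h},\pi_h^\star(x_{t,h}),a_{t,h}\big).
\end{equation}
We call each summand on the right a \emph{loss}, and we call $a_{t,h}\ne\pi_h^\star(x_{t,h})$ a \emph{mistake}.

\subsection{Eluder Dimension and Disagreement Coefficient}

We use the eluder dimension of \citet{russo2013} with a fixed reference function, and a distribution-free form of the value function disagreement coefficient. Both follow \citet{foster2021}.

\begin{definition}[Eluder dimension]\label{def:eluder}
The number $d$ is the greatest length of a sequence $s_1,\dots,s_d\in\cX\times\cA^2$ for which some $\cF_h$ contains functions $f_0,\dots,f_d$ with
\[
|f_i(s_i)-f_0(s_i)|\ge\Delta\quad\text{and}\quad\sum_{j<i}(f_i(s_j)-f_0(s_j))^2\le\Delta^2\qquad\text{for all }i\in[d].
\]
\end{definition}

\begin{definition}[Disagreement coefficient]\label{def:theta}
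The number $\theta\ge1$ is the smallest one such that
\[
\gamma^2\,\rho\Big\{s:\max_{f\in\cV}|f(s)-f_0(s)|\ge\gamma\Big\}\le\theta\max_{f\in\cV}\int(f-f_0)^2\,d\rho
\]
for all $h$, all $f_0\in\cF_h$, all nonempty $\cV\subseteq\cF_h$, all $\gamma\ge\Delta$, and all finite measures $\rho$ on $\cX\times\cA^2$.
\end{definition}

\begin{example}[Binary preferences]\label{ex:binary}
Let $\cA=\{0,1\}$, and let $\cG$ be a finite class of maps $\cZ\to\{0,1\}$. A state $x$ consists of a \emph{displayed context} $z\in\cZ$ and a finite binary string, its \emph{memory}. At every step the class is $\cF_\cG=\{f_g:g\in\cG\}$, where
\[
f_g(x,a,b)=\Delta\big(\one\{a=g(z)\}-\one\{b=g(z)\}\big).
\]
Two such functions differ by $0$ or $2\Delta$ at each point. Hence $d$ is the greatest length for which there are $z_1,\dots,z_d\in\cZ$ and $g_0,\dots,g_d\in\cG$ with
\begin{equation}\label{eq:sequence}
g_i(z_i)\ne g_0(z_i),\qquad g_i(z_j)=g_0(z_j)\quad\text{for }j<i.
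\end{equation}
\end{example}

\begin{example}[Thresholds]\label{ex:threshold}
Take $\cZ=[m]$ and $\cG=\{z\mapsto\one\{z\ge\tau\}:\tau\in[m+1]\}$. The choices $z_i=i$, $g_0=0$ and $g_i(z)=\one\{z\ge i\}$ show that $d=m$. Wherever a member of $\cV$ differs from $f_0$, so does the member with the smallest or the largest threshold. This gives $\theta\le2$.
\end{example}

\section{A Lower Bound in Deterministic Environments}\label{sec:lower}

We first describe the hard instances. Fix a class as in Example~\ref{ex:binary} with $d\ge2$, and a sequence satisfying \eqref{eq:sequence}. For $\lambda\ge1$, set
\[
L=2\big\lceil\log_2(256/\Delta^2)\big\rceil,\qquad w=\lfloor64\lambda\rfloor+1,\qquad k=\min\Big\{d,\Big\lfloor\frac{H}{130\lambda L}\Big\rfloor\Big\}.
\]
An instance assigns a classifier $g^{(h)}\in\cG$ to each step. At a state of step $h$ displaying $z$, action $g^{(h)}(z)$ earns $\Delta$ and the other action earns $0$. The expert plays $g^{(h)}(z)$. Whatever the transitions are, the expert is optimal, its value at step $h$ is $(H-h)\Delta$, and $f_h^\star=f_{g^{(h)}}$. The expected regret is $\Delta$ times the expected number of mistakes. The memory always records the step, and an episode has two parts.

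\begin{itemize}[leftmargin=*]
\item \emph{The lock.} The first $kwL\le H/2$ steps form $k$ \emph{stages}. Each stage has $w$ \emph{blocks} of $L$ steps. At these steps $g^{(h)}\in\{g_0,g_2\}$. The \emph{key} of a block is the string of bits $g^{(h)}(z_2)$ over its steps. The episode starts \emph{alive}. Alive states display $z_2$ and remember the actions taken in the current block. If these actions spell the key, the block is \emph{passed} and the episode stays alive. Otherwise it \emph{dies} at the end of the block and remembers only the stage in which it died. Dead states display $z_1$ for the rest of the lock.
\item \emph{The tests.} At each of the remaining $H'\ge H/2$ steps, $g^{(h)}\in\{g_0,\dots,g_k\}$. An episode that died in stage $i$ displays $z_i$ at all these steps, and an alive episode displays $z_1$. Actions at these steps do not affect the transitions.
\end{itemize}

\subsection{Theoretical Analysis}

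\begin{theorem}[Lower bound]\label{thm:lower}
Let $\cF_h=\cF_\cG$ for any $\cG$ with $d\ge2$, and let the link be logistic. Let $\lambda\ge1$ and $T\ge8\lambda H/\Delta^2$. Suppose that an algorithm has $\E[\Reg]\le\lambda H/\Delta$ on every instance with deterministic transitions, one initial state and an optimal expert. Then on one such instance
\[
\E[\Que]\ge\frac{H}{16\Delta^2}\,\min\Big\{d,\Big\lfloor\frac{H}{130\lambda L}\Big\rfloor\Big\},\qquad L=O(\log(2/\Delta)).
\]
\end{theorem}

\paragraph{Intuition of proofs.}
The learner must eventually pass the lock, since every death costs a mistake. It cannot study a block before reaching it alive, because $g_0$ and $g_2$ agree on $z_1$. It therefore spends about $w/\Delta^2$ episodes in stage $1$, then as many in stage $2$, and so on. The test steps see the eluder sequence in order. Whenever a new context appears, each test step must either be checked again, with about $1/\Delta^2$ queries, or risk being wrong throughout the stage. Taking that risk at most test steps and stages costs regret of order $Hw/\Delta$. The proof is in Appendix~\ref{app:lower}.

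\paragraph{Comparison to \textsc{AURORAE} \citep{sekhari2023contextual}.}
Take thresholds on $H$ points, a constant gap and $T=H^2$. If $\theta$ could replace the eluder dimension in the guarantee for \textsc{AURORAE}, both the regret and the queries would be $\tO(H)$. Theorem~\ref{thm:lower} shows that every algorithm with regret $\tO(H)$ needs $\widetilde\Omega(H^2)$ queries. Since $\theta$ covers all distributions, the same conclusion holds if the coefficient is measured under the expert's state distribution or under that of any other policy.

\paragraph{Comparison to noiseless demonstrations.}
Suppose instead that a query reveals the action of an expert who follows threshold rules. The learner can query whenever the consistent thresholds disagree, and it then never leaves the expert's trajectory. Its episodes are i.i.d. At a given step, episode $t$ causes a query only if its context is strictly nearer to the threshold than all earlier contexts on the same side. By exchangeability this has probability at most $2/t$. The learner thus has zero regret and at most $2H(1+\ln T)$ expected queries in every MDP.

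\section{A Matching Algorithm}

Algorithm~\ref{alg:main} works in epochs. During an epoch it executes a fixed policy $\hpi$, so each step sees i.i.d.\ states. It asks questions only at a set $S$ of steps, and the main difficulty is to choose $S$. Its parameters are
\[
\eta=\frac1{NH^2T},\quad\beta=\frac{3\ln(1/\eta)}{\alpha^2},\quad B=\frac{A\theta\beta}{\Delta^2},\quad D=H(1+A\ln N),\quad W=\lceil\sqrt H\rceil,
\]
and $n_{\max}$, the smallest power of two exceeding $9HB$.

For each step the algorithm keeps a version space $\cV_h$ and an older copy $\overline\cV_h$. Let $\Lik_h(f)$ be the likelihood under $f$ of all answers received at step $h$. A state $x$ is \emph{contested} at step $h$ if the current $\cV_h$ contains $f$ and $f'$ with $\pi_f(x)=\hpi_h(x)\ne\pi_{f'}(x)$. All ties are broken by a fixed rule.

\begin{algorithm}[t]
\caption{Active preference queries with ranked retesting}\label{alg:main}
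\begin{algorithmic}[1]
\REQUIRE Classes $\cF_0,\dots,\cF_{H-1}$, gap $\Delta$, parameter $\lambda\ge1$.
\STATE Set $\cV_h\gets\cF_h$ and $\overline\cV_h\gets\cF_h$ for all $h$. Start the \emph{log} as the list $(0,1,\dots,H-1)$.
\FOR{each epoch (stop as soon as $T$ episodes have been played)}
\STATE Let $\hpi_h(x)$ be the most frequent value of $\pi_f(x)$ over $f\in\overline\cV_h$.
\STATE Fix $U_h\gets\{x:\pi_f(x)\ne\pi_{f'}(x)\text{ for some }f,f'\in\cV_h\}$. Call an episode \emph{open} if its state at step $h$ lies in $U_h$ for some $h$.
\STATE Draw $n\in\{1,2,4,\dots,n_{\max}\}$ with $\PP(n\ge2^j)=2^{-j}$ for $1\le2^j\le n_{\max}$.
\STATE Toss a coin with heads probability $1/\lambda$. On heads, let $S$ contain all steps. On tails, set $S\gets\{h:\rank(h)\le nW/B\}$.
\REPEAT
\STATE Play an episode with $\hpi$. At each $h\in S$ whose state $x$ is contested, query $(\hpi_h(x),b)$ with $b$ uniform on $\cA$.
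\STATE Set $\cV_h\gets\{f\in\cV_h:\Lik_h(f)\ge\eta\max_{f'\in\cV_h}\Lik_h(f')\}$ for all $h$.
\UNTIL{the epoch has had $n$ open episodes}
\STATE \emph{Refresh} each $h$ with $|\cV_h|\le(1-1/A)|\overline\cV_h|$: set $\overline\cV_h\gets\cV_h$ and append $h$ to the log.
\ENDFOR
\end{algorithmic}
\end{algorithm}

It remains to define the ranks, which are computed from the log at the start of each epoch. Number its entries $1,\dots,c$. The \emph{age} of a step is $c+1$ minus the number of its last entry. The age of a set of steps is the smallest age of a member. For each level $j=0,\dots,\lfloor\log_2D\rfloor$, put $i=\lfloor c/2^j\rfloor$ and proceed as follows.
\begin{itemize}[leftmargin=*]
\item Let $\cR_j$ be the set of steps that occur in entries numbered in $((i-2)2^j,\,i2^j]$. List them in increasing order and cut the list into \emph{groups} of $W$ steps, the last possibly smaller.
\item For $h\in\cR_j$, set
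\[
\omega_j(h)=\frac1{|\cR_j|}+\frac1{W\cdot(\text{age of the group of }h)}.
\]
For other steps, set $\omega_j(h)=0$.
\end{itemize}
Then $\rank(h)\in[H]$ is the position of $h$ when the steps are sorted by decreasing $\sum_j\omega_j(h)$. A step comes early if it, or a neighbor at some level, was refreshed recently.

\subsection{Theoretical Analysis}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $K=A^2\theta\beta\ln N$. For every $\lambda\ge1$ and every instance, Algorithm~\ref{alg:main} satisfies
\begin{align*}
\E[\Reg]&\le\tO\Big(\frac{K\lambda H}{\Delta}\Big)-\E[\Adv],\\
\E[\Que]&\le\tO\bigg(\frac{H}{\Delta^2}\min\Big\{A\beta d,\;K\Big(\frac H\lambda+\sqrt H\Big)\Big\}\bigg).
\end{align*}
The hidden factors are polylogarithmic in $T$, $B$ and $D$.
\end{theorem}

For two actions and the logistic link, $K=O(\theta\log^2(NHT))$. Hence for $\lambda\le\sqrt H$ the two theorems agree in $H$, $d$, $\lambda$ and $\Delta$, up to powers of $\theta$ and logarithms. The term $-\E[\Adv]$ shows that the algorithm, like \textsc{AURORAE}, can outperform a suboptimal expert. Taking $\lambda=\sqrt H$ in both theorems gives the following.

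\begin{corollary}\label{cor:threshold}
Consider thresholds on $H$ points with the logistic link and a constant gap. If $T\ge8H^{3/2}/\Delta^2$ and $T$ is polynomial in $H$, then
\[
\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E[\Reg+\Que]=\widetilde\Theta(H^{3/2}).
\]
\end{corollary}

\paragraph{Intuition of proofs.}
Treat $K$ and $\Delta$ as constants. Because the policy is fixed within an epoch, testing one step costs only $\tO(1)$ queries. There are $\tO(H)$ refreshes in total, but each may change the state distribution at all later steps. Testing every step after every refresh could cost $H^2$ queries. We do so only with probability $1/\lambda$, which bounds the regret as in label-efficient prediction \citep{cesa2005}. By itself this saves nothing, since slower repairs make the process last $\lambda$ times longer.

The ranks prevent the slowdown. Fix a trajectory of $\pi^\star$ and follow the first step at which $\hpi$ errs on it. We show that the ranks of these steps, summed over their refreshes, total $\tO(H^{3/2})$ (Lemma~\ref{lem:rank}). This holds for all trajectories at once, although the learner does not know them and a refresh may introduce new errors. Testing about $\sqrt H$ top-ranked steps per epoch then keeps the number of costly epochs at $\tO(H)$. The proof is in Appendix~\ref{app:upper}.

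Several ingredients are borrowed. The plurality vote is a lazy form of the halving algorithm \citep{littlestone1988}. The epoch lengths are a randomized form of universal restarts \citep{luby1993}. Combining recency with proximity is inspired by the unified bound for search structures \citep{iacono2001}.

\section{Discussion and Future Work}

In imitation learning from noisy comparisons, a fixed environment can force the learner to pay for an eluder sequence of length up to about $H/\lambda$. For $\lambda\le\sqrt H$ and a small disagreement coefficient, it can force no more.

We have not determined the trade-off for $\lambda>\sqrt H$. For thresholds on $H$ points, our lower bound there is $H^2/\lambda$ and our upper bound stays at $H^{3/2}$. We have not optimized the factor $K$. Our algorithm knows $\Delta$, enumerates a finite class, and has guarantees in expectation. It would be useful to obtain the same trade-off from a regression oracle without knowing the gap. Finally, the lower bound uses unknown transitions and the limit of one query per step. We do not know whether it persists when the transitions are known.

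\appendix

\section{Preliminaries}

We use three standard facts.
\begin{itemize}[leftmargin=*]
\item Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/\eta$ with probability at most $\eta$.
\item Pinsker's inequality: $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$.
\item The comparison of Hellinger and total variation distances: for $p,q\in[0,1]$,
\begin{equation}\label{eq:hellinger}
\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-(p-q)^2/2.
\end{equation}
\end{itemize}

\section{Missing Proofs}

\subsection{Supporting Lemmas}

The first lemma concerns the instances of Section~\ref{sec:lower}. Let $n_0=\lfloor\Delta^{-2}\rfloor\ge1/(2\Delta^2)$. An \emph{attempt} at a block is an episode that enters it alive. A block is \emph{fast} if one of its first $n_0$ attempts passes it.

\begin{lemma}\label{lem:lock}
Fix an algorithm and the classifiers at all steps outside one block. If the key of that block is uniform on $\{0,1\}^L$, the block is fast with probability at most $1/16$.
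\end{lemma}

\begin{proof}
Let $P_\circ$ be the law of a modified interaction in which every attempt at the block dies, and all answers at its alive states are fair coins. Since $g_0(z_1)=g_2(z_1)$, this law does not depend on the key. For $\sigma\in\{0,1\}^L$, let $E_\sigma$ be the event that one of the first $n_0$ attempts spells $\sigma$. Then $\sum_\sigma P_\circ(E_\sigma)\le n_0$.

Let $P_\sigma$ be the true law when the key is $\sigma$. Stop the interaction when an attempt has spelled $\sigma$ or the $n_0$-th attempt has taken its last action in the block, before the next state is shown. If neither happens, stop after episode $T$. The stopped history determines $E_\sigma$.

On this history $P_\sigma$ and $P_\circ$ differ only in at most $n_0L$ answers. The likelihood ratio $\Lambda_\sigma$ is therefore a product of at most $n_0L$ factors $1\pm\xi$, where $\xi=\tanh(\Delta/2)\le\Delta/2$. Under $P_\circ$ each sign is conditionally fair. Hence
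\[
\E_\circ\Lambda_\sigma^2\le(1+\xi^2)^{n_0L}\le e^{L/4}\le2^{L/2}.
\]
By Cauchy--Schwarz over the key and the history,
\[
2^{-L}\sum_\sigma P_\sigma(E_\sigma)=2^{-L}\sum_\sigma\E_\circ[\Lambda_\sigma\one_{E_\sigma}]\le\sqrt{2^{L/2}\cdot n_02^{-L}}\le\frac1{16},
\]
where we used $2^{L/2}\ge256n_0$.
\end{proof}

The remaining lemmas concern Algorithm~\ref{alg:main}.

\begin{lemma}\label{lem:vote}
The log never has more than $D$ entries. After the refreshes that end an epoch, and also initially, the following holds for every $h$ and $x$: some $f\in\cV_h$ has $\pi_f(x)$ equal to the plurality vote of $\overline\cV_h$ at $x$.
\end{lemma}

\begin{proof}
Version spaces are nonempty, and a refresh multiplies $|\overline\cV_h|$ by at most $1-1/A$. So each step is refreshed at most $A\ln N$ times. At the stated times, fewer than $|\overline\cV_h|/A$ members of $\overline\cV_h$ lie outside $\cV_h$. At least that many members support the plurality vote.
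\end{proof}

For $f\in\cF_h$, let $e_{t,h}(f)$ be $(f-f_h^\star)^2$ evaluated at the triple queried at step $h$ of episode $t$. Set it to $0$ if there is no query. Let $\mathfrak F_t$ be generated by everything before episode $t$, including the draws of its epoch, together with the indicator that episode $t$ is open.

\begin{lemma}\label{lem:confidence}
There is a stopping time, called \emph{failure}, that occurs with probability at most $3/(HT)$ and has the following property. If there is no failure by the end of episode $t$, then at that time, for all $h$ and all $f\in\cV_h$,
\[
f_h^\star\in\cV_h,\qquad\sum_{s\le t}\E[e_{s,h}(f)\mid\mathfrak F_s]\le\beta,\qquad\sum_{s\le t}e_{s,h}(f)\le\beta.
\]
\end{lemma}

\begin{proof}
The states and queries of an episode do not depend on the answers received in that episode. Conditioning on them therefore leaves the law of each answer unchanged. Fix $h$ and $f\in\cF_h$, and let $R_t=\Lik_h(f)/\Lik_h(f_h^\star)$ after episode $t$.

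Given the past and the states and queries of episode $t$, inequality \eqref{eq:hellinger} bounds the mean of $\sqrt{R_t}$ by $\sqrt{R_{t-1}}\,(1-\alpha^2e_{t,h}(f)/2)$. Using $1-v\le e^{-v}$, either directly or after averaging given $\mathfrak F_t$, we see that
\[
R_t,\qquad\sqrt{R_t}\exp\Big(\frac{\alpha^2}2\sum_{s\le t}e_{s,h}(f)\Big),\qquad\sqrt{R_t}\exp\Big(\frac{\alpha^2}2\sum_{s\le t}\E[e_{s,h}(f)\mid\mathfrak F_s]\Big)
\]
are nonnegative supermartingales. Failure is the first time that one of them reaches $1/\eta$, for any $h$ and $f$. Its probability is at most $3NH\eta=3/(HT)$.

Before failure, the bound on the first process keeps $f_h^\star$ in $\cV_h$. Every $f\in\cV_h$ then has $R_t\ge\eta$. The other two processes show that each sum is at most $(2/\alpha^2)\cdot\frac32\ln(1/\eta)=\beta$.
\end{proof}

Consider an epoch that starts before failure and in which open episodes have positive probability. Let $\nu_h$ be the law of the state at step $h$ under $\hpi$, conditioned on the episode being open. Define
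\[
\gap_h(x)=f_h^\star(x,\pi_h^\star(x),\hpi_h(x)),\qquad\ell_h=\int\gap_h\,d\nu_h.
\]

\begin{lemma}\label{lem:epoch}
Let $h\in S$. As long as there has been no failure, the following hold.
\begin{enumerate}[label=(\alph*)]
\item After $j\ge1$ open episodes of the epoch, the set $C_h$ of contested states has $\nu_h(C_h)\le B/j$.
\item If the epoch is completed and $h$ is not refreshed, then $\nu_h(\hpi_h\ne\pi_h^\star)\le B/n$ and $\ell_h\le2B\Delta/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\wid(x)=\max_{f\in\cV_h,\,b\in\cA}|(f-f_h^\star)(x,\hpi_h(x),b)|$. We claim that
\begin{equation}\label{eq:width}
\wid(x)\ge\max\{\Delta,\gap_h(x)\}\qquad\text{for }x\in C_h.
\end{equation}
If $\hpi_h(x)=\pi_h^\star(x)$, take $f\in\cV_h$ with $b=\pi_f(x)\ne\hpi_h(x)$. At $(x,\hpi_h(x),b)$ we have $f\le0$ and $f_h^\star\ge\Delta$. Otherwise take $f\in\cV_h$ with $\pi_f(x)=\hpi_h(x)$, and take $b=\pi_h^\star(x)$. Then $f\ge0$ and $f_h^\star=-\gap_h(x)\le-\Delta$. This proves \eqref{eq:width}.

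Let $\rho$ give mass $\nu_h(x)/A$ to $(x,\hpi_h(x),b)$ for each $x\in C_h$ and $b\in\cA$. The contested set only shrinks during an epoch. So each of the $j$ open episodes contributes at least $\int(f-f_h^\star)^2d\rho$ to the conditional sum in Lemma~\ref{lem:confidence}. This integral is therefore at most $\beta/j$ for every $f\in\cV_h$. Definition~\ref{def:theta} now gives, for $\gamma\ge\Delta$,
\[
\nu_h\{x\in C_h:\wid(x)\ge\gamma\}\le\frac{A\theta\beta}{j\gamma^2}=\frac{B\Delta^2}{j\gamma^2}.
\]
Taking $\gamma=\Delta$ proves (a).

If $h$ is not refreshed, Lemma~\ref{lem:vote} and $f_h^\star\in\cV_h$ show that every state with $\hpi_h(x)\ne\pi_h^\star(x)$ is contested at the end of the epoch. Part (a) gives the first claim of (b). For the second, \eqref{eq:width} and the last display give
\[
\ell_h=\int_0^\infty\nu_h(\gap_h\ge\gamma)\,d\gamma\le\int_0^\infty\frac{B\Delta^2}{n\max\{\gamma,\Delta\}^2}\,d\gamma=\frac{2B\Delta}n.\qedhere
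\]
\end{proof}

The last lemma is deterministic. Let $J=1+\log_2D$ and $\Gamma=6WDJ^3$.

\begin{lemma}[Ranking lemma]\label{lem:rank}
Let $I_1,I_2,\dots$ be sets of steps, one for each epoch. Suppose that $I_e$ and $I_{e+1}$ differ only in steps refreshed at the end of epoch $e$. Call epoch $e$ a \emph{hit} if $I_e\ne\emptyset$ and $h_e=\min I_e$ is refreshed at its end. Then
\[
\sum_{\text{hits }e}\rank_e(h_e)\le\Gamma,
\]
where $\rank_e$ is the ranking at the start of epoch $e$.
\end{lemma}

\begin{proof}
Each level has at most $W$ groups, and their ages are distinct positive integers. Thus $\sum_h\omega_j(h)\le2+\ln W\le2J$. The total weight over all levels is at most $2J^2$, so $\rank(h)\le2J^2/\omega_j(h)$ for every $j$ with $h\in\cR_j$.

Let $c_e$ be the length of the log at the start of epoch $e$. Give a hit the \emph{type} $(j,i)$ if the age of $h_e$ at that time lies in $[2^j,2^{j+1})$ and $i=\lfloor c_e/2^j\rfloor$. Since ages are at most $c_e\le D$, we have $1\le i\le D/2^j$. The last entry of $h_e$ has number $c_e+1$ minus its age, and this number lies in $((i-2)2^j,i2^j]$. Hence $h_e\in\cR_j$. The set $\cR_j$ and its groups are the same for all hits of one type, and $|\cR_j|\le2^{j+1}$.

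Let $e<e'$ be hits of the same type. At the start of epoch $e'$, the last entry of $h_{e'}$ has number at most $i2^j\le c_e$. So $h_{e'}$ was not refreshed in epochs $e,\dots,e'-1$. It follows that $h_{e'}\in I_e$ and $h_{e'}\ne h_e$, and therefore $h_e<h_{e'}$. Thus the hits of one type visit the groups in order.

Fix a type. At most $W$ of its hits are the first in their group, and each of these has $1/\omega_j(h_e)\le|\cR_j|\le2^{j+1}$. Any other hit $e'$ is in the same group as the preceding hit $e$ of the type. The refresh of $h_e$ made an entry numbered at least $c_e+1$. So the group has age at most $c_{e'}-c_e$ at the start of epoch $e'$, and $1/\omega_j(h_{e'})\le W(c_{e'}-c_e)$. These differences sum to at most $2^j$. Altogether, the sum of $1/\omega_j(h_e)$ over one type is at most $3W2^j$.

There are at most $D/2^j$ types at level $j$ and at most $J$ levels. The ranks therefore sum to at most $2J^2\cdot3WD\cdot J=\Gamma$.
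\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $k\ge1$. Draw the classifiers independently as follows. At a lock step, $g^{(h)}$ is uniform on $\{g_0,g_2\}$. At a test step, it equals $g_0$ with probability $1/2$ and $g_i$ with probability $1/(2k)$ for each $i\in[k]$. Let $\overline Q$ be the expected number of queries under this prior. It suffices to show that $\overline Q>H'k/(8\Delta^2)$.

For a test step $h$ and $0\le i\le k$, let $P_{h,i}$ be the law of the interaction given $g^{(h)}=g_i$. Let $M_{h,i}$ be the expected number of mistakes at step $h$ under this law. For $i\in[k]$, let $q_{h,i}$ be the expected number, under $P_{h,0}$, of queries at step $h$ in episodes that die in stage $i$.

\textbf{Each stage lasts a long time.}
Let $G_i$ be the set of episodes that die in stage $i$ before any episode has passed all blocks of that stage. Let $E_i$ be the event $|G_i|\ge wn_0/2$. If the stage is eventually passed, each of its blocks that is not fast contributes at least $n_0$ episodes to $G_i$. So $E_i$ holds if the stage is passed and at most $w/2$ of its blocks are fast.

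Under $P_{h,0}$, Lemma~\ref{lem:lock} and Markov's inequality show that more than $w/2$ of its blocks are fast with probability at most $1/8$. If the stage is never passed, every episode contains a mistake. By the regret assumption this has probability at most $\lambda H/(\Delta^2T)\le1/8$. Hence $P_{h,0}(E_i)\ge3/4$.

\textbf{An unchecked stage causes mistakes.}
Stop the interaction when stage $i$ is first passed, or after episode $T$. Up to then the test steps display only $z_1,\dots,z_i$. By \eqref{eq:sequence}, the stopped laws under $P_{h,0}$ and $P_{h,i}$ differ only in the answers at step $h$ of episodes in $G_i$. Each such answer contributes at most $\Delta\tanh(\Delta/2)\le\Delta^2/2$ to the KL divergence. By the chain rule and Pinsker's inequality, the stopped laws are within $\frac\Delta2\sqrt{q_{h,i}}$ in total variation.

Let $E_i'\subseteq E_i$ be the event that, in addition, the learner plays $g_0(z_i)$ at step $h$ in at least half of the episodes of $G_i$. The stopped history determines $E_i'$. Under $P_{h,i}$, this event implies at least $wn_0/4$ mistakes at step $h$. Under $P_{h,0}$, the event $E_i\setminus E_i'$ implies the same. Therefore
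\[
M_{h,0}+M_{h,i}\ge\frac{wn_0}4\big(P_{h,0}(E_i\setminus E_i')+P_{h,i}(E_i')\big)\ge\frac{wn_0}4\Big(\frac34-\frac\Delta2\sqrt{q_{h,i}}\Big).
\]

\textbf{Averaging.}
Since $g^{(h)}=g_0$ with probability $1/2$, we have $\sum_{h,i}q_{h,i}\le2\overline Q$. By Jensen's inequality, the expected regret under the prior is at least
\[
\Delta\sum_{\text{test steps }h}\ \frac1k\sum_{i=1}^k\frac{M_{h,0}+M_{h,i}}2\ge\frac{\Delta H'wn_0}8\bigg(\frac34-\frac\Delta2\sqrt{\frac{2\overline Q}{H'k}}\bigg).
\]
If $\overline Q\le H'k/(8\Delta^2)$, the last factor is at least $1/2$. The regret is then at least $wH/(64\Delta)>\lambda H/\Delta$, a contradiction. Since $H'\ge H/2$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use two properties of the epoch length:
\begin{equation}\label{eq:length}
\bar n:=\E[n]=1+\tfrac12\log_2n_{\max},\qquad\PP(n>v)\ge\frac1{2v}\quad\text{for }1\le v<n_{\max}.
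\end{equation}
Note also that $\alpha\le1/2$, so $\beta\ge1$ and $B\ge B\Delta\ge1$.

\textbf{Active epochs.}
Let $\mu$ be the law of the state trajectory $\zeta=(\zeta_0,\dots,\zeta_{H-1})$ under $\pi^\star$. For each epoch, put
\[
u=\mu\{\zeta:\zeta_h\in U_h\text{ for some }h\}.
\]
The sets $U_h$ shrink from one epoch to the next, so $u$ never increases.

In an epoch that starts before failure, Lemmas~\ref{lem:vote} and~\ref{lem:confidence} give $\hpi_h=\pi_h^\star$ outside $U_h$. The two policies thus agree until the first visit to some $U_h$, and an episode is open with probability exactly $u$. An episode that is not open has no loss. It also has no query, because contested states lie in $U_h$.

Call an epoch \emph{active} if it starts before failure and has $u>1/(HT)$. The active epochs form an initial segment of all epochs. Every active epoch except possibly the last is completed without failure. Episodes that start after failure contribute at most $HT\cdot3/(HT)=3$ to the expected loss and to the expected number of queries. Inactive epochs that start before failure contribute at most $HT\cdot1/(HT)=1$. So it suffices to study active epochs.

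Below, $\E_e$ denotes expectation given the history at the start of epoch $e$, before $n$ and the coin are drawn. This history determines whether the epoch is active. We will use the identity
\[
\E\sum_{e\text{ active}}X_e=\E\sum_{e\text{ active}}\E_eX_e
\]
for nonnegative quantities $X_e$ determined by this history and the two draws.

\textbf{The number of active epochs.}
For an active epoch, let $I(\zeta)=\{h:\hpi_h(\zeta_h)\ne\pi_h^\star(\zeta_h)\}$ and
\[
m_h=\frac1u\,\mu\{\zeta:I(\zeta)\ne\emptyset,\ \min I(\zeta)=h\}.
\]
This is the probability that an open episode makes its first mistake at step $h$. Hence $\sum_hm_h\le1$ and $m_h\le\nu_h(\hpi_h\ne\pi_h^\star)$. Let $\kappa=1+\log_2(HT)$. We count two kinds of epochs.

\emph{Case 1: $\sum_hm_h\le1/4$.} Suppose that $n=n_{\max}$ and the epoch is completed without failure. Then $S$ contains all steps, whatever the coin shows. Consider a trajectory $\zeta$ counted in the next value of $u$. Either $I(\zeta)\ne\emptyset$, or $\zeta$ is also a trajectory of $\hpi$ and visits a state that is contested at the end of the epoch. By Lemma~\ref{lem:epoch}(a), the next value of $u$ is at most
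\[
u\Big(\frac14+\frac{HB}{n_{\max}}\Big)\le\frac u2.
\]
So at most $\kappa$ active epochs of this kind draw $n=n_{\max}$. Each does so with probability $1/n_{\max}$. Their expected number is therefore at most $\kappa n_{\max}$.

\emph{Case 2: $\sum_hm_h>1/4$.} The steps with $m_h\ge1/(8H)$ have total mass at least $1/8$. For these steps define
\[
Y_h=\one\Big\{n>B\Big(\frac1{m_h}+\frac{\rank(h)}W\Big)\Big\}.
\]
Set $Y_h=0$ for other steps, and in epochs of the first kind. The threshold in this definition lies in $[1,9HB]$. By \eqref{eq:length},
\begin{equation}\label{eq:drift}
\E_e\sum_hY_h\Big(1+\frac{m_h\rank(h)}W\Big)\ge\sum_{h:\,m_h\ge1/(8H)}\frac{m_h}{2B}\ge\frac1{16B}.
\end{equation}
If $Y_h=1$, then $h\in S$ and $m_h>B/n$. By Lemma~\ref{lem:epoch}(b), $h$ is then refreshed, unless the epoch is the last active one. On every run, therefore,
\begin{equation}\label{eq:refreshes}
\sum_{e\text{ active}}\sum_hY_h\le D+H\le2D.
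\end{equation}

To bound the other part of \eqref{eq:drift}, fix $\zeta$. The policy $\hpi_h$ changes only when $h$ is refreshed, so the sets $I(\zeta)$ of successive epochs satisfy the hypothesis of Lemma~\ref{lem:rank}. Let $r_e(\zeta)$ be the rank of $\min I(\zeta)$ if epoch $e$ is a hit for these sets, and $0$ otherwise. Then $\sum_er_e(\zeta)\le\Gamma$. In every active epoch but the last,
\[
\sum_hY_hm_h\rank(h)\le\frac1u\int r_e\,d\mu.
\]
Collect the active epochs into at most $\kappa$ phases according to the interval $(2^{-p-1},2^{-p}]$ that contains $u$. Within a phase, $r_e(\zeta)$ can be positive only if $\zeta$ meets the sets $U_h$ of the first epoch of the phase. Such trajectories have measure at most $2^{-p}$. A phase thus contributes at most $2^{p+1}\cdot2^{-p}\Gamma=2\Gamma$. The last active epoch contributes at most $H$. On every run, therefore,
\begin{equation}\label{eq:ranks}
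\sum_{e\text{ active}}\sum_hY_hm_h\rank(h)\le2\kappa\Gamma+H.
\end{equation}

Combining Case 1 with \eqref{eq:drift}--\eqref{eq:ranks}, the expected number $\mathcal N$ of active epochs satisfies
\begin{equation}\label{eq:epochs}
\mathcal N\le\kappa n_{\max}+16B\Big(2D+\frac{2\kappa\Gamma+H}W\Big)=O(\kappa J^3BD).
\end{equation}

\textbf{Proof of regret.}
Given the history at its start, an active epoch has expected loss at most $\bar n\sum_h\ell_h$. For steps with $\ell_h\ge\Delta/H$, let $Y_h'$ indicate that the coin shows heads and $n>2B\Delta/\ell_h$. Set $Y_h'=0$ for other steps. This threshold lies in $[2,2HB]$, so \eqref{eq:length} gives $\E_eY_h'\ge\ell_h/(4\lambda B\Delta)$ for the former steps. Hence
\[
\sum_h\ell_h\le\Delta+4\lambda B\Delta\,\E_e\sum_hY_h'.
\]
By Lemma~\ref{lem:epoch}(b), $Y_h'=1$ forces a refresh of $h$ in every active epoch but the last. So \eqref{eq:refreshes} also holds for $Y_h'$. The total expected loss is at most
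\[
4+\bar n\Delta\,(\mathcal N+8\lambda BD)=\tO(\lambda\Delta BD).
\]
Since $BD\le2KH/\Delta^2$, the regret bound follows from \eqref{eq:pdl}.

\textbf{Proof of the number of queries.}
On heads, an active epoch makes at most $Hn$ queries. On tails, $|S|\le nW/B$. By Lemma~\ref{lem:epoch}(a), the expected number of queries at one step of $S$, in episodes of the epoch that start before failure, is at most
\[
1+\sum_{j=1}^{n-1}\frac Bj\le B(2+\ln n_{\max}).
\]
With \eqref{eq:epochs} this gives
\[
\E[\Que]\le4+\mathcal N\,\bar n\Big(\frac H\lambda+W(2+\ln n_{\max})\Big)=\tO\bigg(\frac{KH}{\Delta^2}\Big(\frac H\lambda+\sqrt H\Big)\bigg).
\]

For the bound in terms of $d$ we use the pigeonhole argument of \citet{russo2013}. Fix $h$ and consider queries in episodes that start before failure. Call a query at a triple $s$ \emph{wide} if some $f$ in the current $\cV_h$, its \emph{witness}, has $|f(s)-f_h^\star(s)|\ge\Delta$. By \eqref{eq:width}, each query is wide with probability at least $1/A$ over the choice of $b$.

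Keep $\lfloor\beta/\Delta^2\rfloor+1$ lists, initially empty. By Lemma~\ref{lem:confidence}, the witness of a wide query has total squared error at most $\beta$ on earlier queries. So its error on one of the lists is at most $\Delta^2$. Append the query to that list. Each list satisfies Definition~\ref{def:eluder} with $f_0=f_h^\star$, and so has length at most $d$. Summing over $h$,
\[
\E[\Que]\le3+HAd\,(\beta/\Delta^2+1).
\]
If $d=0$, no state is ever contested and there are no queries. This completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

Here $d=H$, $\theta\le2$ and $N=O(H)$, so $K=\tO(1)$. Theorem~\ref{thm:upper} with $\lambda=\sqrt H$ gives the upper bound. For the lower bound, either some instance has expected regret above $H^{3/2}/\Delta$, or Theorem~\ref{thm:lower} applies with $\lambda=\sqrt H$. In the second case, for large $H$, it gives an instance with nonnegative regret and $\Omega(H^{3/2})$ expected queries.\qed

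\end{document}
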